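# Online Change-point Detection in Matrix Factor Models at the White-noise Limit: Dependent, Heavy-tailed Errors with Independent Column Clusters

Claude

*Autonomous unpublished manuscript*

*Abstract*: We study the online detection of new directions in the row loading space of a $p_1\times p_2$ matrix factor model with $k_2$ column factors. The errors need only two moments, and their dependence across rows and over time may be unknown, nonlinear and nonstationary. We require that their covariance matrix has bounded norm, and that the columns form known independent clusters, none holding more than a fraction $(\ln p_1)^{-5}$ of the columns. We show that such errors have no first-order cost. If their covariance is at most $\sigma^2I$, the minimax delay for a bounded-rank break of strength $\theta$ is $(1+o(1))k_2\sigma^4p_1/\theta^2$, as it is for Gaussian white noise with known pre-break loadings. This holds when the delay is at least polylogarithmic and is short relative to a polynomially long horizon, and when the training length exceeds $(p_1+p_2)(1+\theta^{-2})$ by a polylogarithmic factor. By contrast, when $\theta\le k_2\sigma^2$, every detector that monitors only the projection of the data on the true column loadings can have power equal to its size. The main tool is a finite-sample theorem on weakly recovering a low-rank matrix from logarithmically many independent noisy copies. Its threshold is a single norm of the noise covariance, and it reduces to the Baik–Ben Arous–Péché threshold for white noise.

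## 1 Introduction

Let $\{X_t\}$ be a series of $p_1\times p_2$ matrices with the two-way factor structure

$$X_t=RF_tC'+E_t, \tag{1.1}$$

where $R$ is $p_1\times k_1$, $C$ is $p_2\times k_2$, $F_t$ contains the common factors and $E_t$ is idiosyncratic (Wang, Liu and Chen, 2019). After a stable training period, we wish to raise an alarm as soon as the common component leaves the column space of $R$.

He, Kong, Trapani and Yu (2021), henceforth HKTY, introduced this problem. They project $X_t$ on an estimate of $C$ and track the first non-spiked eigenvalue of a rolling second moment matrix. Since their errors are dependent in unknown ways, the law of this eigenvalue is unavailable. They therefore use only its order of magnitude, and their theory covers pervasive breaks. Two questions remain. How small a break can be detected, and how quickly, when the errors are essentially unspecified? And what does the two-way structure contribute?

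We show that the two questions are linked. Every group of columns carries a copy of the same break, and independent copies allow one to separate a weak factor from dependent noise without modelling the noise. Projection on $C$ averages the copies and loses this information.

### 1.1 Literature review

Eigenvalue monitoring of factor models began with Barigozzi and Trapani (2020). HKTY combine it with the projection method of Yu, He, Kong and Zhang (2022). Cen and Cho (2026) study offline segmentation of matrix series. For vector data, Xie, Xie and Moustakides (2020) monitor for an emerging subspace in Gaussian white noise, and Bao, Cheong, Li and Qiu (2026) use linear spectral statistics of independent observations with more than four moments. Li and Li (2023) allow temporal dependence in a U-statistic detector for covariance changes. None of these papers gives a sharp minimax delay under unspecified dependence.

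For a single matrix in Gaussian white noise, the benchmark is the BBP threshold (Baik, Ben Arous and Péché, 2005). Below it, a spike in a uniformly random direction cannot be detected consistently (Onatski, Moreira and Hallin, 2013; Perry, Wein, Bandeira and Moitra, 2018). Sharp results for correlated noise typically use a model for the noise, such as a separable Gaussian one (Zhang and Mondelli, 2024).

Two lines of work are closest to ours. Ding, Hopkins and Steurer (2020) reach the BBP threshold with two moments by summing over self-avoiding walks, assuming that all noise entries are independent. Chen, Cheng and Fan (2021) and Bao, Cheong and Li (2025) exploit asymmetry, as in the product of two independent copies. The latter paper finds the outlier threshold for independent heteroskedastic entries with all moments, allowing a finite-rank transformation of the rows. We borrow the ideas of multilinearity and of multiplying independent copies. Our walks avoid repeating a *copy*, rather than a row or a column, and we need no independence within a copy.

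### 1.2 Contributions and structure of the paper

We make three contributions.

First, we prove a finite-sample result for a low-rank matrix observed in logarithmically many independent copies (Theorem 1). Subject to a bound on the norm of the noise covariance, a U-statistic correlates with the signal once the squared signal norm exceeds the *Kronecker norm* of that covariance. The proof replaces the counting of walks by one operator inequality.

Second, we construct a polynomial-time monitoring rule that uses no knowledge of the loadings, the break or the error law, beyond the factor numbers and the column clusters. Its false alarm probability vanishes (Theorem 2). Given enough training data, it detects a break when the accumulated signal passes the Kronecker norm (Theorem 3). In the regime described in the abstract, its delay is within any prescribed factor greater than one of the minimax delay, which equals the white-noise delay to first order (Theorem 4). That regime includes breaks that move each loading by an amount of order $(p_1p_2)^{-1/2}$.

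Third, we show that replication is necessary (Theorem 5). For breaks with $\theta\le k_2\sigma^2$, the projected series may contain no information at all. With a fixed number $G$ of balanced clusters, the delay for such breaks is inflated by a factor of at least $G/(G-1)$.

Our assumptions and those of HKTY are not nested. We drop their eighth moments and their conditions on fourth-order dependence. We add independence between column clusters, which Section 4.3 relaxes to mixing, and we impose the error assumptions conditionally on the factors.

Section 2 sets out the model and the matrix theorem. Section 3 describes the monitoring rule. Section 4 treats optimality and extensions, and Section 5 concludes. Proofs are in the Appendix.

*Notation.* We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. For a random matrix $N$, $\operatorname{Cov}(N)$ is the covariance of $\operatorname{vec}N$, and $\|N\|_{L^2}=(E\|N\|_F^2)^{1/2}$. The matrices $A_t$, $t\in\mathcal I$, placed side by side form $[A_t]_{t\in\mathcal I}$. We set $(J)_j=J(J-1)\cdots(J-j+1)$ and $L=\ln p_1$. The constant $c_0$ is fixed, whereas $c$ and $c_1$ are positive constants that may vary. Limits are taken as $p_1\to\infty$ along arbitrary sequences of models satisfying the assumptions, and so they are uniform over such models.

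## 2 Model setup and spectral preliminaries

### 2.1 The model

We observe

$$X_t=(RF_t+\Delta_t)C'+E_t,\qquad 1\le t\le T=m+T_m, \tag{2.1}$$

where $R'\Delta_t=0$ for all $t$, and $\Delta_t=0$ for $t\le m+t^*$. The first $m$ dates form the training sample. The null hypothesis is $t^*=T_m$.

Let $Q$ be the projector on the orthogonal complement of the columns of $R$. A post-break common component $\widetilde R\widetilde F_tC'$ has the form (2.1) with $\Delta_t=Q\widetilde R\widetilde F_t$. Thus (2.1) covers both main alternatives of HKTY, namely switching loadings and new factors.

The numbers $k_1,k_2\ge1$ are fixed and known. We treat $F_t$ and $\Delta_t$ as deterministic. Random factors that are independent of the errors are handled by conditioning.

**Assumption 1.** $C'C=p_2I$, and the entries of $C$ are bounded by $c_0$ in absolute value. The eigenvalues of $p_1^{-1}R'R$, $m^{-1}\sum_{t\le m}F_tF_t'$ and $m^{-1}\sum_{t\le m}F_t'F_t$ lie in $[1/c_0,c_0]$.

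**Assumption 2.** (i) The errors have mean zero, and $\operatorname{Cov}([E_t]_{t\le T})\preceq c_0I$. (ii) The columns are partitioned into known clusters of size at most $p_2/L^5$. The error arrays of the clusters, each comprising all rows and all dates, are mutually independent.

**Assumption 3.** $m\ge L^3$ and $T\le p_1^{c_0}$.

Assumption 2(i) is the usual meaning of "idiosyncratic", and it follows from absolute summability of the covariances. Nothing more is required within a cluster. The clusters may have different laws, and the error distribution may change at any date, including the break date.

### 2.2 The Kronecker norm

For a centred random $p\times q$ matrix $N$, define

$$\kappa(N)=\sup\big\{E\operatorname{tr}(ANBN'):\ A,B\succeq0,\ \|A\|_F=\|B\|_F=1\big\}. \tag{2.2}$$

The expectation equals $\langle\operatorname{Cov}(N),B\otimes A\rangle$. Hence $\kappa(N)$ is the size of the leading Kronecker component of the covariance, in the sense of Van Loan and Pitsianis (1993). The following properties are immediate.

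- $\kappa(N)$ is increasing in $\operatorname{Cov}(N)$.
- $\kappa(UNV)\le\|U\|^2\|V\|^2\kappa(N)$ for deterministic $U$ and $V$.
- If $\operatorname{Cov}(N)=\Sigma_2\otimes\Sigma_1$, then $\kappa(N)=\|\Sigma_1\|_F\|\Sigma_2\|_F$.

In particular,

$$\operatorname{Cov}(N)\preceq\sigma^2I\quad\Longrightarrow\quad\kappa(N)\le\sigma^2\sqrt{pq}, \tag{2.3}$$

with equality for white noise. The right side is the BBP threshold for a squared singular value. If the entries are uncorrelated, $\kappa(N)$ is the spectral norm of the matrix of variances, which is the threshold of Bao, Cheong and Li (2025).

### 2.3 Recovering a matrix from independent copies

Given $p\times q$ matrices $Z_1,\dots,Z_J$ and an odd $\ell\le J$, let

$$\widehat M=\frac1{(J)_\ell}\sum_{g_1,\dots,g_\ell\text{ distinct}}Z_{g_1}Z_{g_2}'Z_{g_3}\cdots Z_{g_{\ell-1}}'Z_{g_\ell}. \tag{2.4}$$

This is a power iteration in which no copy is used twice. Kong and Valiant (2017) use products over distinct observations in a related way to estimate spectral moments.

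**Theorem 1.** *Let $Z_g=M+N_g+D_g$, $1\le g\le J$, where $M$ is deterministic, with rank at most $r$ and $\|M\|=s>0$. Assume that the pairs $(N_g,D_g)$ are independent, and that*

$$EN_g=0,\qquad\operatorname{Cov}(N_g)\preceq JvI,\qquad\|D_g\|_F\le\eta s.$$

*Let $\bar N=J^{-1}\sum_gN_g$. Suppose that, for some $\varepsilon\in(0,1]$,*

$$s^2\ge(1+\varepsilon)\kappa(\bar N),\qquad\ell\ge(6/\varepsilon)\ln q,\qquad J\ge9\ell/\varepsilon.$$

*For $d\in\{p,q\}$, define*

$$a_d^2=1+\frac{v(d+\sqrt{pq})}{s^2},\qquad\zeta=\ell\eta+\frac{\ell^{3/2}\sqrt{rv}\,(a_p+a_q)}{s}.$$

*There are constants $c,c_1$, depending only on $\varepsilon$, such that if $\zeta\le c$, then for all deterministic unit vectors $u$ and $y$,*

$$\big\|u'\{\widehat M-M(M'M)^{(\ell-1)/2}\}y\big\|_{L^2}\le c_1\zeta s^\ell, \tag{2.5}$$

$$\|\widehat M\|_{L^2}\le c_1\sqrt r\,a_pa_q\,s^\ell. \tag{2.6}$$

To interpret the theorem, let $p\asymp q\asymp s^2$ and $\ell\asymp\ln p$, with $r$ and $v$ bounded and $D_g=0$. Then $\zeta\to0$, and the cosine between $\widehat M$ and $M$ is bounded away from zero in probability. By (2.3), this happens at every signal level exceeding the white-noise threshold by a fixed factor, although $\|\bar N\|$ may be much larger than $s$. The terms $D_g$, which may depend on $N_g$, will absorb the errors from estimating the loadings.

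## 3 Online changepoint detection

### 3.1 The monitoring scheme

Fix a tolerance $\varepsilon\in(0,1]$. Let $\ell$ be the smallest odd integer not below $(12/\varepsilon)\ln(p_1k_2T)$, and set

$$J=\lceil18\ell/\varepsilon\rceil,\qquad K=J+\ell+2,\qquad\delta=L^2\Big(\frac1{mp_1}+\frac1{mp_2}\Big)^{1/2}.$$

The integers $\ell$, $J$ and $K$ are all of order $L$.

*Step 1: groups.* Assign each cluster, independently and uniformly, to one of $K$ groups. There are two *pilot* groups $a$ and $b$, $J$ *estimation* groups, and $\ell$ *validation* groups. Let $X_{t,g}$ and $E_{t,g}$ contain the columns in group $g$, and let $C_g$ contain the corresponding rows of $C$.

*Step 2: training.* For $g\ne a$, put $\Gamma_g=\sum_{t\le m}X_{t,g}'X_{t,a}$. Let $V$ contain the $k_2$ leading right singular vectors of $\Gamma_b$, and let $\Lambda$ be the diagonal matrix of the corresponding singular values. Define

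$$\widehat W_g=\Gamma_gV\Lambda^{-1},\qquad\Psi=\sum_{t\le m}X_{t,b}\Gamma_bX_{t,a}'.$$

Let $\widehat Q$ project on the orthogonal complement of the $k_1$ leading left singular vectors of $\Psi$. If these objects are undefined, the rule never stops.

*Step 3: monitoring.* For each interval $\mathcal I$ of monitoring dates and each non-pilot group $g$, put

$$Z_g(\mathcal I)=\sqrt K\,\widehat Q\,[X_{t,g}\widehat W_g]_{t\in\mathcal I},\qquad x_g(\mathcal I)=\big\|[X_{t,g}]_{t\in\mathcal I}\big\|_F.$$

Compute $\widehat M(\mathcal I)$ from the estimation groups by (2.4). The alarm time $\widehat\tau$ is the first $\tau\le T_m$ for which some interval ending at $m+\tau$ satisfies

$$\langle\widehat M(\mathcal I),Z_g(\mathcal I)\rangle>\{L+\delta x_g(\mathcal I)\}\,\|\widehat M(\mathcal I)\|_F\quad\text{for every validation group }g. \tag{3.1}$$

If there is no such $\tau$, then $\widehat\tau=\infty$. In words, the estimation groups propose a break and every validation group must confirm it. The term $\delta x_g$ allows for the estimation of $R$ and $C$.

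The sum (2.4) can be computed by the subset recursion used in colour coding (Alon, Yuster and Zwick, 1995). Set $P_\emptyset=I$ and $P_S=\sum_{g\in S}Z_gP_{S\setminus g}$, with $Z_g$ transposed when $|S|$ is even. Then $(J)_\ell\widehat M=\sum_{|S|=\ell}P_S$. This takes at most $J2^J$ matrix products, a number polynomial in $p_1$ for fixed $\varepsilon$.

### 3.2 False alarms and power

**Theorem 2.** *Under Assumptions 1–3, $P(\widehat\tau\le t^*)\to0$. In particular, under the null, the probability of any alarm tends to zero.*

For $n\le T_m-t^*$, let $\mathcal I_n$ consist of the first $n$ dates after $m+t^*$. Define

$$M_n=\sqrt{p_2}\,[\Delta_t]_{t\in\mathcal I_n},\qquad s_n=\|M_n\|,\qquad\kappa_n=\kappa\big(p_2^{-1/2}[E_tC]_{t\in\mathcal I_n}\big),$$

$$\gamma_n^2=s_n^2\Big(1+\frac{p_1+n}{s_n^2}\Big)^{-1}\Big(1+\frac{\sqrt{p_1n}}{s_n^2}\Big)^{-1}.$$

Here $s_n$ is the accumulated signal, and $\gamma_n$ measures how much of it reaches the validation step.

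**Assumption 4.** $\operatorname{rank}M_n\le c_0$ and $\sum_{t\in\mathcal I_n}\|F_t\|_F^2\le c_0n$.

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose that $n\le T_m-t^*$ satisfies Assumption 4 and*

$$s_n^2\ge(1+\varepsilon)\kappa_n, \tag{3.2}$$

$$\gamma_n^2\ge L^7\Big(1+\frac{n(p_1+p_2)}m\Big). \tag{3.3}$$

*Then $P(t^*<\widehat\tau\le t^*+n)\to1$.*

For weak breaks and long training samples, (3.2) is the binding condition. For example, suppose that the columns are independent and that, within each column, the covariance between entries $(i,t)$ and $(i',t')$ is $\Sigma_{ii'}\rho(t-t')$. If $s_n^2\ge\theta n$, then (3.2) holds once

$$n\ge(1+\varepsilon)^2\,\frac{k_2\operatorname{tr}(\Sigma^2)\sum_{h\in\mathbb Z}\rho(h)^2}{\theta^2}.$$

The rule estimates neither $\Sigma$ nor $\rho$.

Theorem 3 also covers strong breaks. A pervasive break with $s_1^2\ge cp_1p_2$ is detected from its first observation for every $m\ge L^3$. If $m\ge p_1+p_2$, then $s_1^2\ge L^4\sqrt{p_1}$ is enough for this.

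## 4 Extensions and discussion

### 4.1 The minimax detection delay

Fix $\sigma^2\in[1/c_0,c_0]$ and $\alpha\in(0,1)$. Let $\mathcal E_\sigma$ be the class of error laws that satisfy Assumption 2 and, for every interval $\mathcal I$ of monitoring dates,

$$\kappa\big(p_2^{-1/2}[E_tC]_{t\in\mathcal I}\big)\le\sigma^2\sqrt{p_1k_2|\mathcal I|}.$$

By (2.3), this class contains every law satisfying Assumption 2 whose covariance is at most $\sigma^2I$.

A break has *strength* $\theta$ if Assumption 4 holds and $s_n^2\ge\theta n$ for every $n\le T_m-t^*$. Consider all models that satisfy Assumption 1 and have errors in $\mathcal E_\sigma$, with $c_0$ large enough that such models exist. The *minimax delay* $n_{\rm opt}$ is the smallest $n$ for which some stopping rule, possibly randomised, satisfies both of the following conditions:

- $P(\widehat\tau\le T_m)\le\alpha$ under every null model;
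- $P(t^*<\widehat\tau\le t^*+n)\ge1-\alpha$ for every break of strength $\theta$ with $t^*\le T_m-n$.

Put

$$n_*=\frac{k_2\sigma^4p_1}{\theta^2}.$$

**Theorem 4.** *Let Assumption 3 hold, and suppose that*

$$n_*\ge L^8,\qquad T_m/n_*\to\infty,\qquad m\ge L^8(p_1+p_2)(1+\theta^{-2}).$$

*Then $n_{\rm opt}/n_*\to1$. More precisely, for each fixed $\varepsilon\in(0,1)$:*

*(i) the rule of Section 3 satisfies $P(t^*<\widehat\tau\le t^*+n)\to1$ for $n=\lceil(1+\varepsilon)^2n_*\rceil$, uniformly over the breaks and error laws above;*

*(ii) if $n\le(1-\varepsilon)n_*$, the worst-case value of this probability tends to zero for every rule, even when the errors are i.i.d. $N(0,\sigma^2)$ and $R$, $C$, $F_t$, $\sigma$ and $\theta$ are known.*

Part (ii) is the classical spiked-model lower bound in sequential form. The new statement is (i). Together, they show that every error class between Gaussian white noise and $\mathcal E_\sigma$ has the same first-order minimax delay.

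### 4.2 Why the copies are needed

Let $P_0$ be the null law with i.i.d. $N(0,\sigma^2)$ errors. Consider the breaks

$$\Delta_t=\sqrt{\theta/(k_2p_2)}\;uf_t',\qquad t>m+t^*, \tag{4.1}$$

where $u$ is a unit vector with $R'u=0$. Take the $f_t$ to be i.i.d. $N(0,I_{k_2})$ and independent of the errors, so that $Es_n^2=\theta n$.

**Theorem 5.** *Let $\theta\le k_2\sigma^2$ and $C'C=p_2I$, and let $R$, $C$ and $F_t$ be known.*

*(i) For every $u$ and $t^*$, there are Gaussian errors, independent across columns and dates and with covariance at most $\sigma^2I$, under which the training sample and the series $\{X_tC\}$ have the same joint law as under $P_0$.*

*(ii) Replace Assumption 2(ii) by a fixed number $G$ of independent clusters, each with $C_g'C_g=(p_2/G)I$. Suppose that $T_m/n\to\infty$ and $(1-1/G)n\le(1-\varepsilon)n_*$ for a fixed $\varepsilon\in(0,1)$. For every rule, there are $t^*\le T_m-n$, $u$ and Gaussian errors with covariance at most $\sigma^2I$ such that $P(t^*<\widehat\tau\le t^*+n)\to0$.*

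Part (i) applies to the HKTY detectors when they project on the true $C$. No limit theory for the projected eigenvalues could give them power against this break. Yet these errors belong to $\mathcal E_\sigma$, and in the regime of Theorem 4 our rule detects the break with delay arbitrarily close to $n_*$ in relative terms.

Part (ii) shows that the white-noise delay cannot be reached for these breaks with a bounded number of clusters. The case $G=1$ shows that some restriction on dependence across columns, beyond Assumption 2(i), is unavoidable.

### 4.3 Further remarks

*Mixing columns.* Suppose that the columns are ordered and that $p_2\ge L^6$. Let $\beta(d)$ be the absolute regularity coefficient of the sequence of entire error columns, and assume that $\beta(d)=o(L^{-5})$ for $d=\lfloor p_2/L^6\rfloor$. Retain blocks of $\lfloor p_2/(2L^5)\rfloor$ columns, separated by gaps of $d$ columns. This discards a fraction $O(1/L)$ of the columns, and so changes $C'C/p_2$ by $o(1)$. By induction on the blocks, their joint law is within $O(L^5\beta(d))=o(1)$ of the product of their marginals in total variation. After renormalising $C$, Theorems 2 and 3 therefore apply to the retained columns, with $s_n$ and $\kappa_n$ computed under that product law. If the error covariance is at most $\sigma^2I$, the first-order delay is unchanged.

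*Changes in $C$.* Theorem 2 remains true if $C$ changes arbitrarily during monitoring. Its proof uses only the fact that $Q$ annihilates the common component on monitoring dates.

## 5 Conclusions

In a two-way factor model with sufficiently many independent column clusters, a covariance bound is enough to detect weak loading breaks at the Gaussian white-noise delay, in the regime of Theorem 4. This requires multiplying the copies of the break carried by different columns, since averaging them can erase it.

The results have limitations. The Kronecker threshold is sharp in the minimax sense, and a particular known error law may permit faster detection. The number of clusters must diverge, and a power of $\ln p_1$ suffices, but we have not found the smallest possible growth rate. The constants, including the exponent of the running time, were chosen for the proofs, and we make no claim about performance at moderate dimensions. Finally, the rule does not address disappearing factors.

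## Appendix: Technical lemmas and proofs

### A.1 Proof of Theorem 1

In this subsection, constants depend only on $\varepsilon$. We regard $\mathbb R^p$ and $\mathbb R^q$ as distinct spaces even when $p=q$.

Put $\widetilde N_g=N_g/(J-\ell)$ and $\bar v=2v$. Since $J\ge9\ell/\varepsilon$, we have $\{J/(J-\ell)\}^2\le1+\varepsilon/3$. Hence $\operatorname{Cov}(\widetilde N_g)\preceq(\bar v/J)I$. Define

$$\mathcal S(B)=\sum_gE\,\widetilde N_g'B\widetilde N_g\quad\text{for }B\text{ acting on }\mathbb R^p,\qquad\mathcal S(B)=\sum_gE\,\widetilde N_gB\widetilde N_g'\quad\text{for }B\text{ acting on }\mathbb R^q.$$

These two maps are adjoint to each other and preserve positive semidefiniteness. For $B\succeq0$,

$$\|\mathcal S(B)\|\le\bar v\operatorname{tr}B,\qquad\|\mathcal S(B)\|_F\le\bar\kappa\|B\|_F,\qquad\text{where }\bar\kappa=(1-\varepsilon/3)s^2. \tag{A.1}$$

The first bound follows by diagonalising $B$. The second follows from independence, definition (2.2), and $(1+\varepsilon/3)/(1+\varepsilon)\le1-\varepsilon/3$.

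Let $\mathcal H_d$ be the space of families $x=(x_S)$, indexed by the sets $S\subseteq\{1,\dots,J\}$ with $|S|\le\ell$, in which $x_S$ is a square-integrable $\mathbb R^d$-valued function of $(N_g)_{g\in S}$. Its norm is given by $\|x\|^2=\sum_SE\|x_S\|^2$. Deterministic matrices act on each component, and matrix-valued families are treated column by column. Define $\mathcal A:\mathcal H_q\to\mathcal H_p$ by

$$(\mathcal Ax)_S=\sum_{g\in S}\widetilde N_gx_{S\setminus g}.$$

We use the same symbol for the map $\mathcal H_p\to\mathcal H_q$ defined with $\widetilde N_g'$. Powers of $\mathcal A$ alternate between the two maps.

The first lemma shows that crossing terms are controlled by the norm of the covariance. This principle also underlies the Gaussian theory of Bandeira, Boedihardjo and van Handel (2023). Here it needs only two moments.

**Lemma A.1.** *For deterministic $B\succeq0$,*

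$$\langle\mathcal Ax,B\mathcal Ax\rangle\le\langle x,\mathcal S(B)x\rangle+\bar v(\ell-1)\|B\|\,\|x\|^2. \tag{A.2}$$

*Consequently, $\|F\mathcal A\|\le\sqrt{\bar v\ell}\,\|F\|_F$ for every deterministic matrix $F$.*

*Proof.* By symmetry, take $x\in\mathcal H_q$. The left side of (A.2) is

$$\sum_S\sum_{g,h\in S}E\,x_{S\setminus g}'\widetilde N_g'B\widetilde N_hx_{S\setminus h}.$$

Since $x_{S\setminus g}$ is independent of $N_g$, the terms with $g=h$ sum to at most $\langle x,\mathcal S(B)x\rangle$.

For $g\ne h$, condition on $(N_i)_{i\in S\setminus\{g,h\}}$. Then $f=x_{S\setminus g}$ is a function of $N_h$, and $\tilde f=x_{S\setminus h}$ is a function of $N_g$. Writing $e_i$ for the coordinate vectors, independence gives

$$E\,f'\widetilde N_g'B\widetilde N_h\tilde f=\sum_{i,j}\big(E[\tilde f_j\widetilde N_g]e_i\big)'B\big(E[f_i\widetilde N_h]e_j\big).$$

For a scalar random variable $\phi$ and a deterministic $U$ with $\|U\|_F=1$, we have $|E\phi\langle U,\widetilde N_g\rangle|^2\le(\bar v/J)E\phi^2$. Therefore $\|E[\phi\widetilde N_g]\|_F^2\le(\bar v/J)E\phi^2$. By the Cauchy–Schwarz inequality over $(i,j)$, the last display is at most

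$$\frac{\bar v}J\|B\|\big(E\|f\|^2\,E\|\tilde f\|^2\big)^{1/2}\le\frac{\bar v}{2J}\|B\|\big(E\|f\|^2+E\|\tilde f\|^2\big).$$

After removing the conditioning, the terms with $g\ne h$ sum to at most

$$\frac{\bar v}J\|B\|(\ell-1)\sum_S\sum_{g\in S}E\|x_{S\setminus g}\|^2\le\bar v(\ell-1)\|B\|\,\|x\|^2.$$

This proves (A.2). For the last claim, take $B=F'F$ and use (A.1). ∎

**Lemma A.2.** *Let $\nu_j^{(d)}$ be the norm of the operator $\mathcal A^j$ whose range lies in $\mathcal H_d$. If $\zeta$ is small enough, then for $0\le j\le\ell$,*

$$\nu_j^{(d)}\le c_1a_d\,s^je^{-\varepsilon j/12}.$$

*Proof.* Set $B_0=I_d$ and $B_{j+1}=\mathcal S(B_j)+\bar v\ell\|B_j\|I$. Applying (A.2) $j$ times gives $(\nu_j^{(d)})^2\le\|B_j\|$. Solving the recursion gives

$$B_j=\mathcal S^j(I_d)+\bar v\ell\sum_{i<j}\|B_i\|\,\mathcal S^{j-1-i}(I). \tag{A.3}$$

For $j\ge1$ and a unit vector $u$, adjointness and (A.1) yield

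$$u'\mathcal S^j(I_d)u=\langle\mathcal S(uu'),\mathcal S^{j-1}(I_d)\rangle\le\bar v\sqrt{\max(p,q)}\;\bar\kappa^{j-1}\sqrt d\le\bar v(d+\sqrt{pq})\,\bar\kappa^{j-1}.$$

Let $z=(1-\varepsilon/6)s^2$. It follows that

$$\sum_{j\ge0}z^{-j}\|\mathcal S^j(I_d)\|\le1+\frac{\bar v(d+\sqrt{pq})}{z-\bar\kappa}\le\frac{12}\varepsilon a_d^2.$$

By (A.3), the finite sum $b=\sum_{j\le\ell}z^{-j}\|B_j\|$ satisfies

$$b\le\frac{12}\varepsilon a_d^2+\frac{12\bar v\ell}{\varepsilon z}\max(a_p^2,a_q^2)\,b.$$

The coefficient of $b$ on the right is at most $c_1\zeta^2$, and so at most $1/2$ for small $\zeta$. Thus $\|B_j\|\le(24/\varepsilon)a_d^2z^j$, which proves the lemma. ∎

*Proof of Theorem 1.* Expanding each $Z_g$ in (2.4) gives $\widehat M=\sum_w\widehat M_w$, where $w$ runs over the words of length $\ell$ in the letters $\mathsf M$, $\mathsf D$ and $\mathsf N$.

*Reduction to operators.* Suppose that $w$ has $i$ letters $\mathsf D$ and $j$ letters $\mathsf N$. Fix the indices at the $\mathsf D$ positions, and condition on the corresponding pairs $(N_g,D_g)$. This does not alter the law of the other $N_g$.

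Let $\mathcal W$ be the operator obtained from $w$ by replacing each $\mathsf N$ by $\mathcal A$, and each other letter by its now fixed matrix, transposed at even positions. Let $\mathbf 1$ be the family whose only nonzero component is $\mathbf 1_\emptyset=I_q$. The average over the remaining indices equals

$$\frac{(J-\ell)^j}{(J-i)_j}\sum_S(\mathcal W\mathbf 1)_S,$$

where $S$ runs over the sets of size $j$ that avoid the fixed indices. The prefactor is at most one, because $i+j\le\ell$. Each summand is multilinear in $(N_g)_{g\in S}$, and so different summands are orthogonal. Minkowski's inequality, applied to the average over the fixed indices, now gives

$$\|\widehat M_w\|_{L^2}\le\sup\|\mathcal W\mathbf 1\|,\qquad\|u'\widehat M_wy\|_{L^2}\le\sup\|u'\mathcal W\|.$$

The suprema are over deterministic matrices of Frobenius norm at most $\eta s$ at the $\mathsf D$ positions.

*Proof of (2.5).* For $1\le j\le\ell$, put

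$$\xi_j=\sqrt{\bar v\ell r}\;s^{-j}\max_d\nu_{j-1}^{(d)},\qquad\xi=\sum_j\xi_j.$$

By Lemma A.2, $\ell(\eta+\xi)\le c_1\zeta$. Give a word a factor $\eta$ for each $\mathsf D$, and a factor $\xi_j$ for each maximal run of $j$ letters $\mathsf N$. Call the product of these factors its weight.

In $u'\mathcal W$, every such run has a fixed matrix $F$ immediately on its left, namely $u'$ or a matrix of type $\mathsf M$ or $\mathsf D$. Lemma A.1 gives

$$\|F\mathcal A^j\|\le\sqrt{\bar v\ell}\,\|F\|_F\max_d\nu_{j-1}^{(d)}.$$

Since $\|M\|_F\le\sqrt r\,s$, it follows that $\|u'\mathcal W\|$ is at most $s^\ell$ times the weight of $w$.

A word is determined by the positions of its letters $\mathsf D$, together with the starting positions and lengths of its runs. The words other than $\mathsf M\cdots\mathsf M$ therefore have total weight at most

$$(1+\eta+\xi)^\ell-1\le c_1\zeta.$$

The word $\mathsf M\cdots\mathsf M$ contributes $M(M'M)^{(\ell-1)/2}$. This proves (2.5).

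*Proof of (2.6).* If $w$ has a letter other than $\mathsf N$, write $\mathcal W=\mathcal A^j\mathcal W_0F\mathcal A^{j'}$. Here $F$ is the last fixed matrix, and $\mathcal W_0$ is empty or begins with a fixed matrix.

Transposing each component of $F\mathcal A^{j'}\mathbf 1$ gives the result of applying $\mathcal A^{j'}$ to the family whose only nonzero component is $F'$, at $S=\emptyset$. The columns of that result lie in $\mathcal H_q$. Hence

$$\|\mathcal W\mathbf 1\|\le\nu_j^{(p)}\,\|\mathcal W_0\|\,\|F\|_F\,\nu_{j'}^{(q)}.$$

For given $j$ and $j'$, the preceding count bounds the sum of $\|\mathcal W_0\|\|F\|_F$ over the words by $\sqrt r\,s^{\ell-j-j'}(1+\eta+\xi)^\ell$. Summing over $j$ and $j'$ with Lemma A.2 gives $c_1\sqrt r\,a_pa_qs^\ell$.

The remaining word $\mathsf N\cdots\mathsf N$ contributes at most $\nu_\ell^{(p)}\sqrt q$. This is at most $c_1a_ps^\ell$, because $\ell\ge(6/\varepsilon)\ln q$. ∎

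### A.2 The training estimates

Write $\bar p=p_2/K$, and let $p_{2,g}$ be the number of columns in group $g$. Under the random allocation, $C_g'C_g/\bar p$ has mean $I$ and $p_{2,g}/\bar p$ has mean one. By Assumptions 1 and 2(ii), each of their entries has variance $O(KL^{-5})$. By Chebyshev's inequality and a union bound, with probability $1-O(L^{-1/2})$,

$$\max_g\big\{\|C_g'C_g/\bar p-I\|+|p_{2,g}/\bar p-1|\big\}\le L^{-5/4}. \tag{A.4}$$

From now on, we fix an allocation that satisfies (A.4).

**Lemma A.3.** *There is a $k_2\times k_2$ matrix $\Phi$, depending on the data only through the pilot groups, such that $\Phi'\Phi=I+o_P(1)$ and the following holds. Put*

$$W_g=\bar p^{-1/2}C_g\Phi,\qquad Z_g^\circ(\mathcal I)=\sqrt K\,Q[X_{t,g}W_g]_{t\in\mathcal I}.$$

*With probability tending to one, simultaneously for all non-pilot $g$ and all $\mathcal I$,*

$$\|Z_g(\mathcal I)-Z_g^\circ(\mathcal I)\|_F\le\delta x_g(\mathcal I). \tag{A.5}$$

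*Proof.* Let $x$ and $y$ be independent vectors with covariances at most $c_0I$. Expanding around their means gives

$$\operatorname{Var}(x'Ay)\le c_0^2\|A\|_F^2+c_0\|A\|^2\big(\|Ex\|^2+\|Ey\|^2\big). \tag{A.6}$$

*Column weights.* The matrix $\Pi=\sum_{t\le m}F_t'R'RF_t$ has eigenvalues of order $mp_1$. For $g\ne a$, the mean of $\Gamma_g$ is $\Gamma_g^\circ=C_g\Pi C_a'$, and its $k_2$ nonzero singular values are of order $\bar pmp_1$. By (A.6), each entry of $\Gamma_g$ has variance $O(mp_1)$. Thus

$$E\|\Gamma_g-\Gamma_g^\circ\|_F^2\le c_1\bar p^2mp_1. \tag{A.7}$$

Weyl's inequality gives $\|\Lambda^{-1}\|=O_P\{(\bar pmp_1)^{-1}\}$. Define $\Phi=\sqrt{\bar p}\,\Pi C_a'V\Lambda^{-1}$. Then $\widehat W_g-W_g=(\Gamma_g-\Gamma_g^\circ)V\Lambda^{-1}$, and so

$$\max_{g\ne a}\|\widehat W_g-W_g\|=O_P\big(\sqrt{K/(mp_1)}\big). \tag{A.8}$$

The columns of $\widehat W_b$ are orthonormal. Hence (A.4) and (A.8) imply $\Phi'\Phi=I+o_P(1)$ and $\max_g\|W_g\|=1+o_P(1)$.

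*Row projector.* Put $\Psi_1=\sum_{t\le m}X_{t,b}\Gamma_b^\circ X_{t,a}'$. Its mean is

$$\Psi^\circ=R\Big(\sum_{t\le m}F_tAF_t'\Big)R',\qquad A=C_b'C_b\,\Pi\,C_a'C_a.$$

By (A.4), the symmetric part of $A$ is at least $c\bar p^2mp_1I$. Thus $\Psi^\circ$ has the same column space as $R$, and its $k_1$-th singular value is at least $c(\bar pmp_1)^2$.

For $g\in\{a,b\}$, we have $\sum_{t\le m}\|X_{t,g}\|_F^2=O_P(\bar pmp_1)$. Together with (A.7), this gives

$$\|\Psi-\Psi_1\|=O_P\big\{(\bar pmp_1)^2(mp_1)^{-1/2}\big\}.$$

Each entry of $\Psi_1$ is a bilinear form in two independent vectors, with kernel $I_m\otimes\Gamma_b^\circ$. Summing (A.6) over the entries gives

$$E\|\Psi_1-\Psi^\circ\|_F^2\le c_1\|\Gamma_b^\circ\|^2\,\bar pmp_1^2\le c_1(\bar pmp_1)^4(m\bar p)^{-1}.$$

We use the following form of Wedin's (1972) bound. Suppose that a matrix of rank $k$, with $k$-th singular value $\mu$, is perturbed by a matrix of norm $e\le\mu/2$. Then the projector on its $k$ leading left singular vectors changes by at most $2e/\mu$ in norm. It follows that

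$$\|\widehat Q-Q\|=O_P\big\{(mp_1)^{-1/2}+(m\bar p)^{-1/2}\big\}. \tag{A.9}$$

Finally,

$$\|Z_g-Z_g^\circ\|_F\le\sqrt K\big(\|\widehat W_g-W_g\|+\|\widehat Q-Q\|\,\|W_g\|\big)x_g.$$

By (A.8) and (A.9), the coefficient of $x_g$ is $O_P(\delta/L)$, uniformly in $g$. It does not depend on $\mathcal I$. ∎

### A.3 Proofs of Theorems 2 and 3

Choose a deterministic $\iota\to0$ such that the event $\Omega_0=\{\|\Phi'\Phi-I\|\le\iota\}$ has probability tending to one. This event depends only on the pilot groups. For non-pilot $g$, define

$$N_g(\mathcal I)=\sqrt K\,Q[E_{t,g}W_g]_{t\in\mathcal I}.$$

Conditionally on the pilot groups, these matrices are independent across $g$ and centred. On $\Omega_0$, for large $p_1$, we have $\|W_g\|\le2$, and so

$$\operatorname{Cov}\{N_g(\mathcal I)\}\preceq4c_0KI. \tag{A.10}$$

For the validation groups, these statements remain true after also conditioning on the estimation groups. They do not require independence between the training and monitoring periods.

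*Proof of Theorem 2.* For an interval ending no later than $m+t^*$, we have $Z_g^\circ=N_g$. On the event (A.5), condition (3.1) implies that

$$\langle\widehat M,N_g\rangle>L\|\widehat M\|_F\quad\text{for all }\ell\text{ validation groups}.$$

Condition on the pilot and estimation groups, which determine $\widehat M$. On $\Omega_0$, independence, (A.10) and Chebyshev's inequality bound the probability of the displayed event by $(4c_0K/L^2)^\ell$. There are at most $T^2$ intervals. Since $K=O(L)$ and $\ell\ge\ln(p_1T)$,

$$P(\widehat\tau\le t^*)\le o(1)+T^2(c_1/L)^\ell\to0.\qquad∎$$

*Proof of Theorem 3.* By Theorem 2, it suffices to show that (3.1) holds for $\mathcal I=\mathcal I_n$ with probability tending to one. We omit $\mathcal I_n$ from the notation.

*Size of the allowance.* Assumptions 1, 2 and 4 give $\sum_gx_g^2=O_P(p_1p_2n+s_n^2)$. By (3.3),

$$\delta^2p_1p_2n=L^4n(p_1+p_2)/m\le L^{-3}\gamma_n^2.$$

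If $s_n^2>p_1p_2n$, then $s_n^2\le6\gamma_n^2$. Moreover, $\delta^2\le2L^{-4}$, because $m\ge L^3$ and $p_1,p_2\ge L^5$ for large $p_1$. In either case,

$$\delta\max_gx_g=O_P(L^{-3/2}\gamma_n). \tag{A.11}$$

*Decomposition.* Condition on the pilot groups, and work on $\Omega_0$. We have $Z_g^\circ=M^{(g)}+N_g$, where

$$M^{(g)}=M_n\{I_n\otimes(C_g'C_g/\bar p)\Phi\}.$$

Put $M=M_n(I_n\otimes\Phi)$ and $s=\|M\|=(1+o(1))s_n$. The matrices $M$ and $M^{(g)}-M$ have bounded rank, and (A.4) gives

$$\|M^{(g)}-M\|_F\le c_1L^{-5/4}s. \tag{A.12}$$

For an estimation group, let $D_g=Z_g-M-N_g$. Given the pilot groups, $(N_g,D_g)$ is a function of group $g$ alone, and so these pairs are independent.

Set $\eta=L^{-9/8}$. By (A.5), (A.11), (A.12) and $\gamma_n\le s_n$, all the $D_g$ have Frobenius norm at most $\eta s$ with probability tending to one. Replace each $D_g$ by zero when it exceeds this bound. This preserves independence, and it changes $\widehat M$ only on an event of vanishing probability.

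*Application of Theorem 1.* Summing over the estimation groups gives

$$\bar N=\frac KJ\,Q\Big[p_2^{-1/2}\sum_gE_{t,g}C_g\Big]_{t\in\mathcal I_n}(I_n\otimes\Phi).$$

Adding the other, independent, groups can only increase the covariance of the bracketed matrix, and the sum over all groups is $E_tC$. For large $p_1$, we have $(K/J)^2\le1+\varepsilon/8$. The properties of $\kappa$ and (3.2) therefore give

$$\kappa(\bar N)\le(1+\varepsilon/8)(1+\iota)\kappa_n\le\frac{s^2}{1+\varepsilon/2}.$$

We apply Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$, and with $p=p_1$, $q=k_2n$ and $v=8c_0$. The conditions on $\ell$ and $J$ hold by construction. The definition of $\gamma_n$ gives $a_pa_q\le c_1s/\gamma_n$. Hence

$$\zeta\le c_1\big(L^{-1/8}+L^{3/2}/\gamma_n\big)\to0.$$

Applying (2.5) to the singular vectors of $M$ gives

$$\langle\widehat M,M\rangle=\operatorname{tr}\{(M'M)^{(\ell+1)/2}\}+o_P(s^{\ell+1})\ge(1-o_P(1))s^{\ell+1}.$$

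Applying (2.5) to the singular vectors of $M^{(g)}-M$, and using (A.12), gives

$$\|\langle\widehat M,M^{(g)}-M\rangle\|_{L^2}\le c_1L^{-5/4}s^{\ell+1}.$$

The sum of these bounds over the $\ell$ validation groups is $o(s^{\ell+1})$. By (2.6), $\|\widehat M\|_F=O_P(s^{\ell+1}/\gamma_n)$. Let $U=\widehat M/\|\widehat M\|_F$. We conclude that, with probability tending to one,

$$\langle U,M^{(g)}\rangle\ge\gamma_n/L\quad\text{for every validation group }g.$$

*Validation.* The validation groups are independent of $U$. By (A.10), the maximum of $|\langle U,N_g\rangle|$ over these groups is $O_P(\sqrt{\ell K})=O_P(L)$. Using (A.5) and (A.11), we obtain, uniformly over these groups,

$$\langle U,Z_g\rangle-L-\delta x_g\ge\gamma_n/L-O_P(L)-O_P(L^{-3/2}\gamma_n).$$

Since $\gamma_n\ge L^{7/2}$, the right side is positive with probability tending to one. ∎

### A.4 Proofs of Theorems 4 and 5

The lower bounds combine the second moment method for spiked models (see Perry et al., 2018) with a block argument in the spirit of Lai (1998).

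**Lemma A.4.** *Suppose that, for each $t^*\le T_m-n$, some mixture of alternatives with break date $t^*$ has a likelihood ratio with respect to $P_0$, on the data up to $m+t^*+n$, whose second moment is at most $c_1$. Then, for every rule, there are a date $t^*$ and a component of its mixture under which*

$$P(t^*<\widehat\tau\le t^*+n)\le\big(c_1/\lfloor T_m/n\rfloor\big)^{1/2}.$$

*Proof.* The events $\{jn<\widehat\tau\le(j+1)n\}$, $0\le j<\lfloor T_m/n\rfloor$, are disjoint. One of them therefore has $P_0$-probability at most $1/\lfloor T_m/n\rfloor$. Take $t^*=jn$ for that $j$. The Cauchy–Schwarz inequality gives the bound under the mixture, and hence under one of its components. ∎

Let $u$ and $\tilde u$ be independent and uniform on the unit sphere of the range of $Q$, which has dimension $d=p_1-k_1$. The density of $x=u'\tilde u$ is proportional to $(1-x^2)^{(d-3)/2}$. Writing $\mathrm B$ for the beta function, we have, for fixed $\varepsilon\in(0,1)$,

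$$E(1-x^2)^{-(1-\varepsilon)p_1/2}=\frac{\mathrm B\big(\frac12,\frac{d-1-(1-\varepsilon)p_1}2\big)}{\mathrm B\big(\frac12,\frac{d-1}2\big)}\longrightarrow\varepsilon^{-1/2}. \tag{A.13}$$

Below, we write $\vartheta=\theta/(k_2\sigma^2)$ and $q=k_2n$, so that $q\vartheta^2=p_1n/n_*$.

*Proof of Theorem 4.* (i) For the stated $n$,

$$s_n^2\ge\theta n\ge(1+\varepsilon)\sigma^2\sqrt{p_1k_2n}\ge(1+\varepsilon)\kappa_n,$$

which is (3.2). The quantity $\gamma_n$ increases with $s_n$, and $\theta^2n\ge cp_1$. Therefore

$$\gamma_n^2\ge c\min\Big\{\theta n,\ \frac{\theta^2n^2}{p_1+n}\Big\}\ge c\,n\min(1,\theta^2).$$

The last expression is at least $c\min(n_*,p_1)\ge cL^8$. By the condition on $m$, it is also at least $cL^8n(p_1+p_2)/m$. Thus (3.3) holds for large $p_1$, and Theorem 3 applies.

(ii) Fix admissible $R$, $C$ and $F_t$, and take i.i.d. $N(0,\sigma^2)$ errors. Use the break (4.1) with $u$ uniform, but now let the entries of the $f_t$ be independent random signs. Every realisation has rank one and $s_j^2=\theta j$ for all $j$, and so it has strength $\theta$.

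Let $(\tilde u,\tilde f_t)$ be an independent copy of $(u,f_t)$. The second moment of the likelihood ratio is

$$E\exp\Big(\vartheta x\sum_{t\in\mathcal I_n}f_t'\tilde f_t\Big)=E\cosh^q(\vartheta x)\le Ee^{q\vartheta^2x^2/2}\le E(1-x^2)^{-q\vartheta^2/2}.$$

By (A.13), this is bounded uniformly over $n\le(1-\varepsilon)n_*$. Lemma A.4 proves (ii).

Parts (i) and (ii), together with Theorem 2, give $(1-\varepsilon)n_*<n_{\rm opt}\le\lceil(1+\varepsilon)^2n_*\rceil$ for large $p_1$. Since $\varepsilon$ is arbitrary, $n_{\rm opt}/n_*\to1$. ∎

*Proof of Theorem 5.* Here $\vartheta\le1$. In both parts, the errors are independent over time, and they are i.i.d. $N(0,\sigma^2)$ before the break.

(i) After the break, let the error columns be independent $N\{0,\sigma^2(I-\vartheta uu')\}$. Then

$$p_2^{-1/2}X_tC-\sqrt{p_2}\,RF_t=\sigma\sqrt\vartheta\,uf_t'+p_2^{-1/2}E_tC.$$

The columns of the right side are independent centred Gaussian vectors with covariance $\sigma^2\vartheta uu'+\sigma^2(I-\vartheta uu')=\sigma^2I$. This is their law under $P_0$.

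(ii) Let $\Pi_g$ project on the column space of $C_g$. After the break, let the $E_{t,g}$ be independent centred Gaussian matrices with

$$\operatorname{Cov}(E_{t,g})=\sigma^2\{I-(\vartheta/G)\,\Pi_g\otimes uu'\}.$$

Subtract the known term $RF_tC'$ from the data. In cluster $g$, the part orthogonal to $C_g$ has its null law and is independent of the rest. The remaining part is determined by

$$\sigma^{-1}\sqrt{G/p_2}\,(X_{t,g}-RF_tC_g')C_g.$$

For each date and each of the $k_2$ columns, stack the $G$ resulting vectors. Over $\mathcal I_n$, this gives $q$ independent vectors. They have law $N(0,I)$ under $P_0$, and under the alternative they have law

$$N(0,I+B\otimes uu'),\qquad B=(\vartheta/G)(\mathbf 1_G\mathbf 1_G'-I_G),$$

where $\mathbf 1_G$ is the vector of ones. The eigenvalues $b_i$ of $B$ lie in $(-1,1)$, and $\sum_ib_i^2=\vartheta^2(1-1/G)$.

For symmetric $A_1$ and $A_2$ of norm less than one, the likelihood ratios of $N(0,I+A_1)$ and $N(0,I+A_2)$ have inner product $\det(I-A_1A_2)^{-1/2}$ under $N(0,I)$. After mixing over uniform $u$, the second moment of the likelihood ratio is therefore

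$$E\prod_i(1-b_i^2x^2)^{-q/2}\le E(1-x^2)^{-q\vartheta^2(1-1/G)/2},$$

where we used $(1-x^2)^{b_i^2}\le1-b_i^2x^2$. By assumption, $q\vartheta^2(1-1/G)\le(1-\varepsilon)p_1$. The result follows from (A.13) and Lemma A.4. ∎
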